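# The Regret Rate of Bandit-based Policy Adaptation Can Oscillate and Is Undecidable

Claude

*Autonomous unpublished manuscript*

***Abstract*— An agent can adapt on a single trajectory by weighting a finite library of known MDPs by their prediction errors and redrawing one at every step. Zhang, Qu and Nakahira proved $O(\sqrt H)$ regret for this method when every state-action pair separates the true MDP from the others. We ask which libraries keep that rate without separation, and show that no computable criterion identifies them. For one fixed library of five MDPs, the regret is below $H^{1/2+\varepsilon}$ at infinitely many horizons and above $H^{1-\varepsilon}$ at infinitely many others. For libraries of a fixed larger size, it is undecidable whether the regret is $O(\sqrt H\log H)$ or eventually exceeds $H^{1-\varepsilon}$. The cause is that the wrong models perform fictitious play against each other, and this play can run a counter machine despite noise. The same mechanism shows that well-specified Thompson sampling with a finite prior need not have an asymptotic regret constant, and that its near-optimality is undecidable.**

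## I. INTRODUCTION

A robot or vehicle often enters service with several trained models and a controller for each. It must then find the right controller while operating, without resets. A long-standing approach is to monitor how well each model predicts and to switch accordingly [2].

Zhang, Qu and Nakahira [1] give a randomized version of this approach for MDPs, based on exponential weights. Their guarantee requires every wrong model to be distinguishable from the truth at every state-action pair. Kim [3] uses a similar condition for Thompson sampling, and Muehlebach, He and Jordan [4] rely on persistent excitation. In each case, evidence against a wrong model arrives whichever controller is running.

This requirement fails as soon as a wrong model agrees with the truth anywhere. The navigation experiment in [1] violates it, yet the algorithm performs well there. It is natural to ask for the exact condition that should replace it. *Given a library, at what rate does the regret of this algorithm grow?*

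### A. Contribution

We show that the rate need not exist and cannot be computed, even when the other assumptions of [1] hold.

- For five MDPs, $\log \mathcal R_H/\log H$ can oscillate over almost all of $[1/2,1]$, where $\mathcal R_H$ is the expected regret (Theorem 1).
- No algorithm distinguishes libraries with regret $O(\sqrt H\log H)$ from libraries with almost linear regret (Theorem 2).
- In a four-armed Gaussian bandit, Thompson sampling can alternate forever between nearly optimal expected regret and a prescribed large multiple of it. With more arms, it is undecidable which of these behaviors eventually holds (Theorem 3).

### B. Related Work

**Posterior sampling** with independent priors has an explicit regret constant [5], and the counts of suboptimal arms obey laws of large numbers [6], [7]. For dependent priors, Gopalan, Mannor and Mansour [8], and later Gopalan and Mannor [9], bound the constant by an optimization problem. They track the divergence accumulated against each model, as we do. Thompson sampling can miss the optimal constant of [10] in structured problems [11]. Redrawing at every step is also known to explore long chains poorly [12], and we use such a chain as an amplifier. Compared with these works, we show that the bounds cannot be sharpened to a computable formula, or even to a computable constant-factor approximation.

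**Learning dynamics** can cycle. Shapley [13] showed this for fictitious play, and our three-strategy example is the outward rock-paper-scissors spiral of [14]. The link between exponential weights and best replies appears in [14], [15]. Cycles also occur in Bayesian learning with misspecified models [16], [17]. In our setting the model is well specified, and the cycle runs among hypotheses of vanishing weight.

**Undecidability** is known for replicator dynamics [18], systems with piecewise-constant derivatives [19], and the Skorokhod problem [20]. We borrow from this literature the idea of simulating a machine with linearly moving quantities. Programming by draining clocks also appears in the Waterfall Model [21]. Those simulations are deterministic. Ours must run forever under sampling noise and report its outcome through expected regret.

## II. Problem Formulation

A *library* is a finite set $\mathcal M$ of MDPs with common finite state and action spaces and a common initial state. MDP $m$ has mean rewards $r^m(s,a)\in[0,1]$, transitions $P^m$, and a deterministic controller $\pi^m$. None of these depends on time or on the horizon $H$. One member, written $*$, is the ground truth.

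The observed reward is $r_h=r^*(s_h,a_h)+w_h$. The noise is i.i.d., is independent of the other randomness, and satisfies $\mathbb E e^{\lambda w_h}\le e^{\lambda^2/2}$ for all $\lambda$. This covers zero noise, centered noise bounded by 1, and standard Gaussian noise.

**Algorithm 1** (Zhang, Qu and Nakahira [1]). Set $E^m=0$ for all $m$. For $h=0,\dots,H-1$:

1. Draw $m_h$ from $p_h(m)\propto\exp(-\eta E^m)$.
2. Play $a_h=\pi^{m_h}(s_h)$, and observe $r_h$ and $s_{h+1}$.
3. For every $m$, add to $E^m$ the prediction error
$$(r_h-r^m(s_h,a_h))^2+1-\frac{P^m(s_{h+1}|s_h,a_h)}{\|P^m(\cdot|s_h,a_h)\|_2}.$$

The regret $\mathcal R_H$ is the expected $H$-step reward of $\pi^*$ minus that of the algorithm. The learning rate in [1] is $\eta=\Theta(H^{-1/2})$. With one state, standard Gaussian noise and $\eta=1/2$, Algorithm 1 is exactly Thompson sampling with a uniform prior on $\mathcal M$.

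We call a library *admissible* if:

- each $\pi^m$ is average-reward optimal in $m$, and is the best library controller in $m$ for all large $H$;
- $\pi^*$ is optimal in $*$ for every horizon, with advantage function in $[-1,0]$.

Thus Assumptions 1 and 3 of [1] hold for large $H$, and bounded noise gives their Assumption 2. Only their separation condition, Assumption 4, is dropped. For computability statements, rewards are given exactly in the form $p\pm\sqrt q$ with $p,q$ rational.

## III. Notation

Logarithms are natural. For a matrix $A$, we write $A_{\cdot i}$ for column $i$ and $\|A\|$ for the largest absolute entry. For a vector $y$ and a set $B$, let $y_B=\sum_{j\in B}y_j$. The number of plays of action $j$ before step $h$ is $N_j(h)$, and $\mathcal F_h$ is the history before $m_h$ is drawn. Unless stated otherwise, implied constants may depend on the library, but not on $H$, $\eta$ or the trajectory.

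## IV. Library Design

We turn a matrix game into a library. The inputs are:

- a finite set $J$ of strategies and a rational $J\times J$ matrix $A$ with zero diagonal and $\|A\|\ge1$;
- a vector $z^0\ge0$ and a marked set $B\subseteq J$;
- rational numbers $0<\theta\le1/(2\|A\|)$, $L\ge1$ and $\gamma_j\in(0,1]$, and an integer $k\ge2$.

Put $D_{ij}=1+\theta A_{ij}\in[1/2,3/2]$, and choose rational $c_j$ with
$$e^{-1}\le 100L\,c_j\,e^{\theta z_j^0}\le1. \tag{1}$$

*Definition 1:* The models and the actions are both indexed by $J\cup\{*,g\}$. Controller $\pi^m$ always plays action $m$. The states are $0,\dots,k-1$, starting at 0. In every model, action $g$ moves $s$ to $\min(s+1,k-1)$, and every other action moves it to 0. The rewards are as follows.

- Action $*$ pays $1/2$ in every model.
- Action $g$ pays 0, except that in model $g$ it pays 1 in state $k-1$.
- For an action $j\in J$, in every state and for $i\in J\setminus\{j\}$,
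$$\begin{aligned} r^*(j)&=\tfrac12-\gamma_jc_j, & r^j(j)&=r^*(j)+\sqrt{c_j},\\ r^i(j)&=r^*(j)-\sqrt{c_jD_{ij}}, & r^g(j)&=r^*(j)-\sqrt{Lc_j}\,\mathbf 1\{j\in B\}.\end{aligned}$$

The *bandit version* deletes model $g$, action $g$ and the states, and takes $L=1$.

These libraries are admissible. For $m\ne g$, action $m$ has the largest reward in every state of model $m$. In model $g$, controller $\pi^g$ earns 1 from step $k-1$ onward, while the other controllers earn at most $1/2$. The true advantage of action $a$ is $r^*(a)-1/2$.

Define
$$Y_j(h)=\eta c_jN_j(h),\qquad \sigma_h=\sum_{j\in J}Y_j(h).$$
Then
$$\mathcal R_H=\tfrac12\mathbb E N_g(H)+\eta^{-1}\,\mathbb E\sum_{j\in J}\gamma_jY_j(H). \tag{2}$$

The transition term in the prediction error is common to all models and cancels. Writing $\delta_t^m=(r^m-r^*)(s_t,a_t)$, we get
$$x_m:=\log\frac{p_h(*)}{p_h(m)}=I_m+\xi_m,\qquad I_m=\eta\sum_{t<h}(\delta^m_t)^2,\qquad \xi_m=-2\eta\sum_{t<h}\delta^m_tw_t.$$
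Let $N_{\rm deep}$ count plays of $g$ in state $k-1$. By construction,
$$I_i=\sigma_h+\theta(AY)_i\quad(i\in J),\qquad I_g=LY_B+\eta N_{\rm deep}. \tag{3}$$

By (1) and (3), the mean increment of $Y_j$ is roughly proportional to $\exp(-\theta(z^0+AY)_j)$. Exploration therefore goes mostly to a best reply against past exploration, which is fictitious play. The next definition allows for noise through a scale parameter $K\ge1$.

*Definition 2:* A *play* is a continuous, piecewise linear path $y:[0,\infty)\to\mathbb R^J$ with $y(0)=0$. On each piece exactly one coordinate $j$ changes, and it increases at unit speed. Throughout that piece, $z(\sigma)=z^0+Ay(\sigma)$ satisfies
$$z_j(\sigma)\le\min_i z_i(\sigma)+\omega(\sigma),\qquad \omega(\sigma)=6\theta^{-1}(K+\sigma)^{2/3}.$$

## V. Performance Limits

In Theorems 1 and 2, the same libraries work for every allowed noise law and every learning rate $\eta=\Theta(H^{-\alpha})$ with $0<\alpha<1$. The algorithm of [1] has $\alpha=1/2$.

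*Theorem 1:* For every $k\ge2$ and $\varepsilon>0$, there is an admissible library of five MDPs, with five actions and $k$ states, such that
$$\liminf_{H\to\infty}\frac{\log\mathcal R_H}{\log H}\le\alpha+\varepsilon,\qquad \limsup_{H\to\infty}\frac{\log\mathcal R_H}{\log H}\ge1-\frac{1-\alpha}{k}-\varepsilon.$$

We use Minsky's theorem [22] that there is a fixed two-counter program $U$ for which halting from the counter values $(n,0)$ is undecidable.

*Theorem 2:* There is an absolute constant $M_0$ with the following property. For every $k\ge2$, one can compute from $n$ an admissible library with $M_0$ MDPs, $M_0$ actions and $k$ states such that:

- if $U$ does not halt from $(n,0)$, then $\mathcal R_H=O(H^\alpha\log H)$;
- if $U$ halts from $(n,0)$, then $\mathcal R_H\ge H^{1-(1-\alpha)/k-o(1)}$.

For $\alpha=1/2$, two states already give a gap between $O(\sqrt H\log H)$ and $H^{3/4-o(1)}$. With $k=51$, the theorem shows that every checkable replacement for Assumption 4 is incomplete. If such a condition guarantees regret $O(H^{0.99})$, it must exclude some library with regret $O(\sqrt H\log H)$.

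The libraries themselves are easy to learn. Sampling each state-action pair $O(\log H)$ times and then committing gives logarithmic regret.

Our last result concerns ordinary bandits. The optimal regret constant of Graves and Lai [10] is
$$c^*=\min\Big\{\sum_j \mathrm{gap}_j\,n_j:\ n\ge0,\ \ \tfrac12\sum_j n_j(r^i(j)-r^*(j))^2\ge1\ \text{ for all confusing } i\Big\}.$$
A model is *confusing* if it agrees with the truth on the optimal arm but prefers another arm.

*Theorem 3:* Fix a rational $\varepsilon\in(0,1)$. Consider Thompson sampling with unit-variance Gaussian rewards and a uniform prior on finitely many mean vectors, including the true one. Let $\Gamma_H=\mathcal R_H/(c^*\log H)$.

1. There is an instance with four arms and four mean vectors for which $\liminf\Gamma_H\le1+\varepsilon$ and $\limsup\Gamma_H\ge1/\varepsilon$.
2. For instances with $M_0-1$ arms and mean vectors, it is undecidable whether $\limsup\Gamma_H\le1+\varepsilon$ or $\liminf\Gamma_H\ge1/\varepsilon$, even when one of the two is promised.

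## VI. Proof Outline

The proof has three steps. We reduce the algorithm to a play, choose matrices that control all plays, and convert that control into regret bounds. Full proofs are in the Appendix.

**Step 1.** With high probability, the algorithm follows a play forever.

*Lemma 1:* For $\beta\in(0,1]$ there is $K_0=K_0(|J|,\beta)$ such that the following holds for $K\ge K_0$ and $0<\eta\le1/2$. There is a stopping time $\tau$ with $\mathbb P(\tau<\infty)\le\beta e^{-1/\eta}$, and a random play $y$, such that for all $h<\tau$ and all $m$,
$$|\xi_m|\le(K+I_m)^{2/3},\qquad \|Y(h)-y(\sigma_h)\|_1\le3\sqrt K. \tag{4}$$

**Step 2.** We construct two games. In both, uniformly over plays,
$$\big|\min_i z_i(\sigma)\big|=O\big((1+\sigma)^{2/3}\big). \tag{5}$$

*Lemma 2:* Let $J=\mathbb Z_3$, $A_{i+1,i}=-1$, $A_{i-1,i}=\Lambda\ge10$ and $z^0=(0,K,0)$. Put $u_t=K\Lambda^t/2$. If $K$ is large in terms of $\Lambda$ and $\theta$, then (5) holds. Moreover, for every $t\ge0$, each play spends at most $4u_t/\Lambda$ of the interval $[0,3u_t/2]$ on strategies other than $t\bmod3$.

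*Lemma 3:* There are a fixed matrix $A$ and sets $B_{\rm run},B_{\rm halt}\subset J$ with the following property. For each $\theta$ there is $K_1$ such that, for all $n$ and integers $K\ge K_18^n$, one can compute a vector $z^0$ for which (5) holds. If $U$ does not halt from $(n,0)$, then, uniformly over plays,
$$y_{B_{\rm run}}(\sigma)\ge10^{-5}\sigma-O(1),\qquad y_{B_{\rm halt}}(\sigma)=O\big((1+\sigma)^{2/3}\big).$$
If $U$ halts, the same holds with the two sets exchanged.

**Step 3.** The play advances in logarithmic time. Marked strategies keep model $g$ suppressed. Without them, evidence against $g$ requires drawing it $k$ times in a row, which is expensive.

*Lemma 4:* Assume $K\ge K_0$ and (5). Let $H\to\infty$ along any sequence with $\eta\le1/2$ and $u:=\log(\eta H)\to\infty$.

(a) $\mathbb E\sigma_{H\wedge\tau}\le(1+o(1))u$ and $\mathbb E[\,|\sigma_H-u|;\,\tau>H]=o(u)$.

(b) For some constant $C$, we have $\mathcal R_H\le C\eta^{-1}u\,e^{\Psi}+He^{-1/\eta}$, where
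$$\Psi=\sup_{y}\max_{\sigma\le u}\big\{\sigma-Ly_B(\sigma)+C(1+\sigma)^{2/3}\big\}.$$

(c) If $\sup_y Ly_B(3u/2)\le(\zeta+o(1))u$, then $\mathcal R_H\ge He^{-(\zeta+1/k+o(1))u}$.

The suprema are over all plays. Lemma 1 and part (a) also hold for the bandit version.

## VII. Example

Take the game of Lemma 2 with $\Lambda=100$, $\theta=1/200$, $B=\{0\}$, $L=1$ and $k=10$. The evidence matrix is
$$D=\begin{pmatrix}1&1.5&0.995\\0.995&1&1.5\\1.5&0.995&1\end{pmatrix}.$$

Trying model $i$ strongly discredits model $i-1$, and discredits model $i+1$ slightly less than $i$ itself. Model $i+1$ therefore becomes the next most plausible of the three. For $\alpha=1/2$, Lemmas 2 and 4 give the following bounds at horizons with $\log H=K\cdot100^t+O(1)$.

| Phase | Model mainly explored | Effect on model $g$ | Regret |
|---|---|---|---|
| $t\equiv0 \pmod 3$ | 0 | discredits it | at most $H^{0.52+o(1)}$ |
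| $t\equiv1,2 \pmod 3$ | 1 or 2 | none | at least $H^{0.93-o(1)}$ |

These are proved asymptotic bounds. The horizons are far beyond the reach of simulation.

## VIII. Conclusion

Without separation, the regret of prediction-error adaptation depends on how the wrong models refute one another. That interaction can cycle and can compute, so no general algorithm determines the regret rate of a library. The regret constant of Thompson sampling is subject to the same obstruction.

The results are asymptotic, and the undecidability construction uses exact relations among the rewards. We have not shown that five MDPs is the smallest number that permits oscillation. It would also be useful to identify broad classes of libraries for which the associated fictitious play converges.

## REFERENCES

[1] Z. Zhang, G. Qu, and Y. Nakahira, "Fast bandit-based policy adaptation in diverse environments."

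[2] J. Hespanha, D. Liberzon, and A. Morse, "Overcoming the limitations of adaptive control by means of logic-based switching," *Systems and Control Letters*, 2003.

[3] M. J. Kim, "Thompson sampling for stochastic control: The finite parameter case," *IEEE Transactions on Automatic Control*, 2017.

[4] M. Muehlebach, Z. He, and M. I. Jordan, "The sample complexity of online reinforcement learning: A multi-model perspective," arXiv:2501.15910.

[5] E. Kaufmann, N. Korda, and R. Munos, "Thompson sampling: An asymptotically optimal finite-time analysis," in *ALT*, 2012.

[6] L. Fan and P. W. Glynn, "The typical behavior of bandit algorithms," arXiv:2210.05660.

[7] Q. Han, "Thompson sampling: Precise arm-pull dynamics and adaptive inference," arXiv:2601.21131.

[8] A. Gopalan, S. Mannor, and Y. Mansour, "Thompson sampling for complex online problems," in *ICML*, 2014.

[9] A. Gopalan and S. Mannor, "Thompson sampling for learning parameterized Markov decision processes," in *COLT*, 2015.

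[10] T. L. Graves and T. L. Lai, "Asymptotically efficient adaptive choice of control laws in controlled Markov chains," *SIAM Journal on Control and Optimization*, 1997.

[11] T. Lattimore and C. Szepesvári, "The end of optimism? An asymptotic analysis of finite-armed linear bandits," in *AISTATS*, 2017.

[12] D. Russo, B. Van Roy, A. Kazerouni, I. Osband, and Z. Wen, "A tutorial on Thompson sampling," *Foundations and Trends in Machine Learning*, 2018.

[13] L. S. Shapley, "Some topics in two-person games," in *Advances in Game Theory*, 1964.

[14] A. Gaunersdorfer and J. Hofbauer, "Fictitious play, Shapley polygons, and the replicator equation," *Games and Economic Behavior*, 1995.

[15] J. Hofbauer, S. Sorin, and Y. Viossat, "Time average replicator and best-reply dynamics," *Mathematics of Operations Research*, 2009.

[16] I. Esponda, D. Pouzo, and Y. Yamamoto, "Asymptotic behavior of Bayesian learners with misspecified models," *Journal of Economic Theory*, 2021.

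[17] X. Dai, D. Chen, and Y. Qian, "Dynamic decision-making under model misspecification: A stochastic stability approach," arXiv:2602.17086.

[18] G. P. Andrade, R. Frongillo, and G. Piliouras, "No-regret learning in games is Turing complete," in *EC*, 2023.

[19] E. Asarin, O. Maler, and A. Pnueli, "Reachability analysis of dynamical systems having piecewise-constant derivatives," *Theoretical Computer Science*, 1995.

[20] D. Gamarnik and D. Katz, "The stability of the deterministic Skorokhod problem is undecidable," *Queueing Systems*, 2015.

[21] "The Waterfall Model," Esolang wiki.

[22] M. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

## APPENDIX

We repeatedly use Ville's inequality: a nonnegative supermartingale starting at 1 ever reaches $b$ with probability at most $1/b$.

### A. Proof of Lemma 1

The noise assumption makes
$$\exp(\lambda\xi_m-2\lambda^2\eta I_m) \tag{6}$$
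a supermartingale for every real $\lambda$. Optimizing $\lambda$ gives, for each integer $n\ge0$,
$$\mathbb P\big(\exists h:\ I_m\le n+1,\ |\xi_m|\ge(K+n)^{2/3}\big)\le2\exp\Big(-\frac{(K+n)^{1/3}}{8\eta}\Big).$$
For $K\ge16^3$ and $\eta\le1/2$, the right side is at most $2e^{-1/\eta}e^{-(K+n)^{1/3}/8}$. Sum over $n$ and $m$. For large $K$, the first bound in (4) ever fails with probability at most $\frac\beta2e^{-1/\eta}$.

Put $Z=z^0+AY(h)$ and $\nu_h=(K+\sigma_h)^{2/3}$. Call $j\in J$ *exceptional* at step $h$ if $\theta(Z_j-\min Z)>5\nu_h$. Let $W_h$ be the part of $\sigma_h$ due to exceptional pulls. Let $\tau$ be the first step at which the first bound in (4) fails or $W_h>\sqrt K+1$.

For $h<\tau$ and $j\in J$, we have $I_j\le\frac32\sigma_h$, so $|\xi_j|\le\frac32\nu_h$. If $i$ minimizes $Z$ and $j$ is exceptional, then (1) and (3) give
$$c_jp_h(j)\le e^{-5\nu_h+3\nu_h+1}c_ip_h(i)\le e^{-\nu_h}c_ip_h(i). \tag{7}$$

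Define
$$G_h=4|J|\sum_{t<h}e^{-\nu_t}(\sigma_{t+1}-\sigma_t).$$
Increments of $\sigma$ are at most 1, so comparison with an integral gives $G_h\le1$ for large $K$. We may also assume $4|J|e^{-\nu_h}\le1$.

The process $\exp((W_h-G_h)/\eta)$, stopped at $\tau$, is a supermartingale. To check this, use $e^c-1\le2c$ and $e^{-c}-1\le-c/2$ on $[0,1]$. By (7), exceptional actions contribute at most $2|J|e^{-\nu_h}c_ip_h(i)$ to its expected relative increment. Action $i$ contributes at most the negative of that quantity, and all other contributions are nonpositive.

Hence the stopped $W_h$ exceeds $\sqrt K+1$ with probability at most $e^{-\sqrt K/\eta}\le\frac\beta2e^{-1/\eta}$. This proves the bound on $\tau$.

Now delete the exceptional pulls before $\tau$ and interpolate the remaining increments of $Y$ at unit speed. During a retained pull, the resulting path $y$ is within $\sqrt K+2$ of $Y(h)$ in $\ell_1$. Since $2\|A\|\le1/\theta$, its active coordinate satisfies
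$$\theta(z_j-\min z)\le5(K+\sigma+\sqrt K+1)^{2/3}+\sqrt K+2\le6(K+\sigma)^{2/3}$$
for large $K$. If the path ends, extend it by repeatedly using a current minimizer for one unit of time. The result is a play. Finally, $\|Y(h)-y(\sigma_h)\|_1\le2W_h\le3\sqrt K$. □

### B. Analysis of one phase

Write $j\to i$ if $A_{ij}=-1$ and $A_{ji}\ge1$. The *slack* is the vector $z-(\min z)\mathbf 1$. A *handover* from $j$ to $i$ is a time at which both have slack zero. Set $a=\|A\|$ and $C_1=21a^2$.

*Lemma 5:* Suppose $j\to i\to l$, and a play has a handover from $j$ to $i$ at time $T$, with slack $v$. Put
$$d=v_l,\qquad v'=v+dA_{\cdot i},\qquad \omega=\omega(T+2d).$$
Assume $v_m\ge C_1\omega$ for $m\notin\{i,j\}$ and $v'_m\ge C_1\omega$ for $m\notin\{i,l\}$.

Then there is a handover from $i$ to $l$ at a time $T'$ with $|T'-T-d|\le C_1\omega$. Its slack is within $C_1\omega$ of $v'$ in every coordinate. During $[T,T']$, strategies other than $i$ are used for total time at most $2\omega$, and $\min z$ stays within $2a\omega$ of its initial value.

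*Proof:* Let $\Delta_m=z_m-z_i$, and let $t$ be the time elapsed since $T$. Stop when $\Delta_l=0$, when the time spent off $i$ reaches $3\omega$, or when $t=2d$. Until then,
$$|\Delta_m-v_m-tA_{mi}|\le b:=9a\omega. \tag{8}$$
Since $\Delta_l\ge0$, we have $t\le d+b<2d$, which excludes the third stopping condition.

A strategy $m$ can be used only when $\Delta_m\le\omega$. For $m\notin\{i,j,l\}$, interpolation between $v_m$ and $v'_m$ gives
$$\Delta_m\ge C_1\omega-ab-b>\omega,$$
so $m$ is never used. By (8), strategy $j$ can be used only for $t\le\omega+b$, and $l$ only for $t\ge d-\omega-b$. These windows are disjoint.

In the first window, $\Delta_j$ increases at rate at least 1 whether $i$ or $j$ is used. It starts at zero, so $j$ is used for time at most $\omega$. In the second window, $\Delta_l$ decreases at rate at least 1 whether $i$ or $l$ is used. Thus $l$ is also used for time at most $\omega$.

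This excludes the second stopping condition, so we stop with $\Delta_l=0$. By (8), at that time $|t-d|\le b$ and $|\Delta_m-v'_m|\le(a+1)b\le C_1\omega$.

All $\Delta_m$ remain nonnegative; for $j$, use monotonicity in the first window and (8) afterward. Hence $\min z=z_i$ throughout. This coordinate changes only during the time spent off $i$. □

### C. Proof of Lemma 2

Here implied constants depend only on $\Lambda$ and $\theta$. We have $i\to i+1$, and time 0 is a handover from 2 to 0. Let $d_t$ be the single nonzero slack at the start of phase $t$, so $d_0=K$.

Suppose $d_{t'}/(K\Lambda^{t'})\in[0.95,1.05]$ for all $t'\le t$. Then the tolerance in phase $t$ is $\omega_t=O((K\Lambda^t)^{2/3})$. Lemma 5 applies for large $K$ and gives
$$\frac{d_{t+1}}{K\Lambda^{t+1}}-\frac{d_t}{K\Lambda^t}=O(K^{-1/3}\Lambda^{-t/3}).$$
These errors sum to less than $0.05$ for large $K$, which closes the induction.

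Phase $t$ therefore ends in $[0.9,1.2]K\Lambda^t$, after time $3u_t/2$. Before it ends, strategies other than $t\bmod3$ have been used for time at most
$$1.2K\Lambda^{t-1}+2\omega_t\le2K\Lambda^{t-1}=4u_t/\Lambda.$$
During phase $t$, we have $|\min z|\le2a\sum_{t'\le t}\omega_{t'}=O((K+\sigma)^{2/3})$, which gives (5). □

### D. Proof of Lemma 3

**The program.** Write $U$ with a finite instruction set $Q$. Instruction $q$ names a counter $i(q)\in\{1,2\}$, a change $\chi(q)\in\{-1,0,1\}$, and successors $q^0,q^+$. It selects $q^0$ if that counter is zero and $q^+$ otherwise, and then adds $\chi(q)$ to the counter.

Every decrement is preceded by a test, so counters stay nonnegative. The halting instruction loops to itself without changing them.

**The matrix.** For $\ell\in\mathbb Z_4$, there is a *register* $R_\ell$ and a layer of *controls*
$$\mathcal C_\ell=\{(\ell,q,\rho):q\in Q,\ \rho\in\{0,1,2\}\}.$$
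These form $J$. Let $B_{\rm halt}$ contain the controls of the halting instruction, and let $B_{\rm run}$ contain all other controls.

Put $\lambda_{q,\rho}=1000\cdot2^{-\chi(q)}$ if $\rho=i(q)$, and $\lambda_{q,\rho}=1000$ otherwise. All entries of $A$ are zero except the following.

1. Column $R_\ell$ has $1$ on $\mathcal C_\ell$ and $-1$ on $\mathcal C_{\ell+1}$.
2. Column $(\ell,q,\rho)$ has $-1$ in row $R_\ell$ and $\lambda_{q,\rho}$ in row $R_{\ell-1}$.
3. Column $(\ell,q,0)$ has $4$ throughout the other three layers, with these exceptions. It has $1$ in rows $(\ell+1,q,1)$, $(\ell+2,q,2)$ and $(\ell+3,q^+,0)$. It has $7/4$ in row $(\ell+3,q^0,0)$, which takes priority if $q^0=q^+$.
4. Column $(\ell,q,i(q))$ has $1$ in row $(\ell+3-i(q),q^+,0)$.

The diagonal is zero. Also $c\to R_\ell\to c'$ for all $c\in\mathcal C_\ell$ and $c'\in\mathcal C_{\ell+1}$.

**The invariant.** Round $t$ executes one instruction $q$, with counters $n_1,n_2\le n+t$. Put $n_0=0$, $\ell=3t\bmod4$ and $S_t=1000^tK$. We claim that the round starts by time $S_t/100$, with a handover from $R_{\ell-1}$ to $(\ell,q,0)$, and that:

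- register $R_{\ell+\rho}$ has slack $b_\rho S_t$, with $2^{n_\rho}b_\rho\in[0.99,1.01]$, for $\rho=0,1,2$;
- every other control has slack in $[10^{-4},10^{-2}]S_t$.

Choose $z^0$ to satisfy this at $t=0$, with $b_\rho=2^{-n_\rho}$ and the other controls at $K/1000$.

**One round without errors.** Apply the update $v\mapsto v+v_lA_{\cdot i}$ of Lemma 5 six times. We measure slacks and durations in units of $S_t$.

1. Control $(\ell,q,0)$ runs for time $b_0$. It empties $R_\ell$, puts $1000b_0$ into $R_{\ell+3}$, and loads the other layers by rule 3.
2. Register $R_\ell$ drains $\mathcal C_{\ell+1}$ and raises $\mathcal C_\ell$. Control $(\ell+1,q,1)$ reaches zero after time in $[0.99,1.02]$. The rest of its layer ends in $[2.96,3.04]$.
3. That control runs for time $b_1$. It empties $R_{\ell+1}$ and puts $\lambda_{q,1}b_1$ into $R_\ell$.
4. Register $R_{\ell+1}$ selects $(\ell+2,q,2)$, with the same bounds as in phase 2.
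5. That control runs for time $b_2$. It empties $R_{\ell+2}$ and puts $\lambda_{q,2}b_2$ into $R_{\ell+1}$.
6. Register $R_{\ell+2}$ drains $\mathcal C_{\ell+3}$ and raises $\mathcal C_{\ell+2}$.

Before phase 6, suppose $q^0\ne q^+$. Apart from old slack of at most $0.01$, rules 3 and 4 give the following slacks in $\mathcal C_{\ell+3}$:
$$\tfrac74b_0\ \text{ for }(\ell+3,q^0,0),\qquad b_0+b_{i(q)}\ \text{ for }(\ell+3,q^+,0),\qquad 4b_0\ \text{ for the rest}.$$
If the tested counter is zero, then $b_{i(q)}\ge0.99$. Otherwise $b_{i(q)}\le0.505$. In either case, the correct successor reaches zero first, with a lead greater than $0.2$. If $q^0=q^+$, its slack is below $2.8$, and it again wins.

The round lasts less than 8 units. At its end, all controls except the selected one have slack in $[0.2,6]$. The three occupied registers encode the updated counters at scale $S_{t+1}$, in the positions required by the invariant. Their relative errors are unchanged.

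**The errors.** At each handover just computed, all slacks other than those of the two participants are at least $10^{-4}2^{-n-t}S_t$. The tolerance throughout the round is $O(S_t^{2/3})$. Here constants depend only on $A$ and $\theta$. We have
$$\frac{S_t^{2/3}}{2^{-n-t}S_t}=2^nK^{-1/3}5^{-t}\le K_1^{-1/3}5^{-t}. \tag{9}$$

Each ideal update is $(1+a)$-Lipschitz in the maximum norm. For large $K_1$, Lemma 5 therefore applies six times in succession. It changes the computed slacks and durations by $O(S_t^{2/3})$.

By (9), the relative register errors added over all rounds sum to less than $0.01$. The control slacks end in $[0.1,10]S_t$, and the round ends by time $10S_t$. This proves the invariant for round $t+1$.

**Conclusion.** By Lemma 5, both $|\min z|$ and the total time spent off the scheduled strategies are $O((K+\sigma)^{2/3})$. If $\sigma$ lies in round $t\ge1$, then $\sigma\le10S_t$. The first control of round $t-1$ has already been used for time at least $0.9S_{t-1}\ge10^{-5}\sigma$.

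If $U$ never halts, every scheduled control belongs to $B_{\rm run}$. If it halts, every scheduled control after a fixed round belongs to $B_{\rm halt}$. Both claims follow. □

### E. Proof of Lemma 4

For $h<\tau$, (4) bounds all $x_m$ below by a constant. Since $x_*=0$, we have $p_h(m)=\Theta(e^{-x_m})$, and always $p_h(m)\le e^{-x_m}$. Equations (3)–(5) give $\min_{j\in J}x_j=\sigma_h+O((1+\sigma_h)^{2/3})$. Hence
$$\mathbb E[\sigma_{h+1}-\sigma_h\mid\mathcal F_h]=\eta\exp\big(-\sigma_h+O((1+\sigma_h)^{2/3})\big). \tag{10}$$

*(a)* Fix $\delta\in(0,1/2)$. Summing (10) over steps with $\sigma_h\ge(1+\delta)u$ gives
$$\mathbb E\big(\sigma_{H\wedge\tau}-(1+\delta)u-1\big)^+\le e^{-\delta u/2}$$
for large $u$.

Steps before $\tau$ with $\sigma_h\le(1-\delta)u$ have total increment at most $u+1$. Each has conditional mean increment at least $\eta e^{-(1-\delta/2)u}$. Their expected number is therefore at most $H(u+1)e^{-\delta u/2}=o(H)$. Thus
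$$\mathbb P\big(\tau>H,\ \sigma_H\le(1-\delta)u\big)=o(1).$$
Letting $\delta\downarrow0$ proves (a).

*(b)* The function $I-(K+I)^{2/3}$ is increasing. By (3) and (4), for $h<\tau$ and $\sigma=\min(\sigma_h,u)$,
$$x_g\ge Ly_B(\sigma)-O((1+\sigma)^{2/3}).$$

If $\sigma_h\le u$, then (10) gives
$$p_h(g)\le e^\Psi\eta^{-1}\mathbb E[\sigma_{h+1}-\sigma_h\mid\mathcal F_h].$$
These steps contribute at most $e^\Psi\eta^{-1}(u+1)$ expected plays of $g$. If $\sigma_h>u$, then $p_h(g)\le e^{\Psi-u}$, and these steps contribute at most $e^\Psi/\eta$.

By (2) and (a), actions in $J$ contribute regret $O(u/\eta)$ before $\tau$. Steps from $\tau$ onward contribute at most $He^{-1/\eta}$. Since $\Psi\ge0$, this proves (b).

*(c)* Fix $\delta>0$. Once $\eta N_{\rm deep}\ge(1+2\delta)u/k$, equations (3) and (4) give $p_h(g)\le e^{-(1+\delta)u/k}$ until $\tau$, for large $u$.

Each deep play ends a run of $k$ consecutive draws of $g$. At most $k-1$ such runs straddle the threshold time. By successive conditioning, the expected number lying entirely after it and before $H\wedge\tau$ is at most
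$$He^{-(1+\delta)u}=o(1/\eta).$$

Now use Markov's inequality, part (a), and $\mathbb P(\tau<\infty)\le e^{-2}$. With probability at least $1/2$,
$$\tau>H,\qquad \sigma_H\le3u/2,\qquad \eta N_{\rm deep}(H)\le(1+2\delta)u/k+k+1.$$
On this event, (3) and (4) imply, for every $h<H$,
$$p_h(g)\ge\exp\big(-(\zeta+(1+2\delta)/k+o(1))u\big).$$
Since $\mathcal R_H\ge\frac12\mathbb E\sum_{h<H}p_h(g)$, letting $\delta\downarrow0$ proves (c). □

### F. Proofs of Theorems 1 and 2

Take $\theta=1/(2\|A\|)$, all $\gamma_j=1$, and $\beta=1$. We have $u=(1-\alpha)\log H+O(1)$ and $He^{-1/\eta}\to0$.

For Theorem 1, use Lemma 2 with $B=\{0\}$, $L=1$, an integer $\Lambda\ge\max(10,4/\varepsilon)$, and large $K$. Choose horizons $H_t$ with $u=u_t+O(1)$.

Along $t\equiv0\pmod3$, we have $\Psi\le(4/\Lambda+o(1))u$. Lemma 4(b) gives the bound on the lower limit. Along $t\equiv1\pmod3$, Lemma 4(c) applies with $\zeta=4/\Lambda$ and gives the bound on the upper limit.

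For Theorem 2, use Lemma 3 with $B=B_{\rm run}$, $L=2\cdot10^5$, and an integer $K\ge\max(K_0,K_18^n)$. The constants $K_0,K_1$ do not depend on $n$, so the library is computable. Its size is $M_0=12|Q|+6$.

If $U$ does not halt, then $Ly_B(\sigma)\ge2\sigma-O(1)$. Thus $\Psi=O(1)$, and Lemma 4(b) gives $\mathcal R_H=O(H^\alpha\log H)$. If $U$ halts, Lemma 4(c) applies with $\zeta=0$. □

### G. Proof of Theorem 3

Use the bandit version with $\eta=1/2$. Set $\gamma_j=1$ on a nonempty proper subset $F\subset J$, and $\gamma_j=\gamma:=10^{-6}\varepsilon$ elsewhere. Take
$$\theta=\frac{\varepsilon}{4\|A\|},\qquad \beta=\frac{\varepsilon\gamma}{48}.$$

Every model in $J$ is confusing. Substituting $Y_j=c_jn_j/2$ gives
$$c^*=\min\Big\{2\sum_j\gamma_jY_j:\ Y\ge0,\ DY\ge\mathbf 1\Big\}.$$
Since $|D_{ij}-1|\le\varepsilon/4$,
$$\frac{2\gamma}{1+\varepsilon/4}\le c^*\le4\gamma. \tag{11}$$

We first control the event $\tau\le H$. Apply Ville's inequality to (6) with $\lambda=-1/2$. Except with probability $|J|/H$, all $j\in J$ and all $h$ satisfy
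$$x_j\ge I_j/2-2\log H\ge\sigma_h/4-2\log H.$$
While this holds and $\sigma_h\ge12\log H$, each $p_h(j)$ is at most $1/H$. Since always $\sigma_H\le H$, it follows that $\mathbb E(\sigma_H-12\log H)^+=O(1)$. Therefore
$$\mathbb E[\sigma_H;\tau\le H]\le12\beta\log H+O(1).$$

Let $\phi^-$ and $\phi^+$ be the infimum and supremum of $y_F(u)/u$ over plays. Combining the last bound with (2), (4) and Lemma 4(a) gives
$$(1-\beta)\phi^--o(1)\le\frac{\mathcal R_H}{2\log H}\le\gamma+\phi^++12\beta+o(1).$$
By (11), this has two consequences.

- If $\phi^+\le\varepsilon\gamma/4+o(1)$, then $\Gamma_H\le(1+\varepsilon/4)(1+\varepsilon/2)+o(1)\le1+\varepsilon+o(1)$.
- If $\phi^-\ge10^{-5}-o(1)$, then $\Gamma_H\ge5(1-\beta)/\varepsilon-o(1)$, which eventually exceeds $1/\varepsilon$.

For part 1, use Lemma 2 with $F=\{0\}$, an integer $\Lambda\ge16/(\varepsilon\gamma)$, and large $K$. At horizons with $u=u_t+O(1)$, the first consequence applies for $t\equiv1\pmod3$ and the second for $t\equiv0\pmod3$.

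For part 2, use Lemma 3 with $F=B_{\rm halt}$ and an integer $K\ge\max(K_0,K_18^n)$. The first consequence applies if $U$ does not halt from $(n,0)$, and the second applies if it halts. A procedure distinguishing the two cases would decide halting for $U$. □
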